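\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bi}{\bm{i}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}

\title{SignReLU neural networks and Sobolev approximation:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about deep neural networks is how many weights they need to approximate a smooth function. The main theorem of Li, Feng and Zhou on the SignReLU activation states that $O(\eps^{-d/r})$ weights give accuracy $\eps$ on Sobolev balls of order $r$ in $d$ variables, both uniformly and in Chebyshev-weighted $L_p$ norms. In the weighted case it adds that the constant factor is at most linear in $d$. We give a short self-contained proof. Its only approximation estimate comes from the fundamental theorem of calculus on intervals of equal weight, and one network of bounded depth then gives the rates for all $1\le p\le\infty$. Storing several coefficients in each weight gives the constant factor, which can even be taken independent of $d$.
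\end{abstract}

keywords: Deep neural networks, SignReLU activation, Weighted Sobolev spaces, Poincar\'e inequality

\section{Introduction}

{\bf Deep learning} represents functions by alternating affine maps with a fixed nonlinearity. Approximation theory compares such nonlinearities through the size of the networks they require for a given accuracy.

We consider networks on $\RR^d$ of the form
\begin{equation}\label{net}
\Phi=\cA_{\cL+1}\circ\rho\circ\cA_{\cL}\circ\cdots\circ\rho\circ\cA_1,
\qquad
\rho(u)=\begin{cases}u,& u\ge0,\\ \dfrac{u}{1-u},& u<0,\end{cases}
\end{equation}
where the maps $\cA_i$ are affine and the SignReLU function $\rho$ is applied to each coordinate. The depth $\cL_\Phi$ counts the hidden layers, and the width $\cW_\Phi$ is the largest number of neurons in one of them. The size $\cN_\Phi$ counts the nonzero matrix entries and biases.

Li, Feng and Zhou \cite{LFZ} studied the approximation ability of these networks. Their central result, \cite[Theorem 2]{LFZ}, concerns Sobolev functions. It removes the logarithmic factors from the bounds in \cite{Y17} for ReLU networks and in \cite{BNT} for rational networks. The purpose of this paper is to prove it more simply.

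\subsection{Related work}

In \cite{LFZ} the two parts of the theorem have different proofs. For the weighted part, a cosine substitution leads to a Fourier series, its tail is estimated by a Littlewood--Paley argument, and the resulting polynomial of high degree is assembled from networks for Legendre polynomials and monomials. The uniform part is referred to the proofs in \cite{BNT,Y17}. The weight count in the weighted part has leading term $150d(N+1)^d$ with $N=(C/\eps)^{1/r}$. This contains a factor $C^{d/r}$, so the linear dependence on $d$ needs a further argument.

The unweighted rate is also known by other routes. The theorem of Mhaskar \cite{M96} for one hidden layer applies to $\rho$, since no derivative of $\rho$ vanishes on $(-\infty,0)$. It rests on a multivariate Jackson theorem. G\"uhring and Raslan \cite{GR} reach bounded depth for a wide class of activations, using the Bramble--Hilbert lemma and approximate partitions of unity, and De Ryck, Lanthaler and Mishra \cite{DLM} give explicit bounds for $\tanh$. Both papers also control the magnitude of the weights, which the theorem considered here does not ask for. Results for ReLU can be transferred to other activations by \cite{ZLZ}. Very deep networks attain faster rates \cite{Y18,YZ,Siegel}, with constants that depend on $d$.

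Our tools have the following origins. Gluing local polynomials by a partition of unity is the strategy of \cite{Y17}, and partitions built from steep sigmoids are used in \cite{GR,DLM}. Choosing a polynomial by the mean values of its derivatives and then iterating a Poincar\'e inequality is classical; see Verf\"urth \cite{V99}. Squaring by reciprocals is a case of Hua's identity, and was used for networks in \cite{SYZ,LFZ}. Reading many numbers from one weight is the bit extraction method of \cite{KS,BMM}. We use the version based on a quadratic map, for which see \cite{KS,P18}, together with the two-scale grid of \cite{Y18,YZ}.

{\bf Contributions.} The simplification comes from cutting the cube into cells of equal weight. On these cells, the weighted Poincar\'e inequality takes two lines, holds for every $1\le p\le\infty$, and has a constant free of $d$. We glue the local polynomials by an exact partition of unity and let it tend to the indicators of the cells, so no estimate on overlapping patches is needed. Both rates then follow from the single formula \eqref{Phi}, without Fourier analysis, a Jackson theorem or an extension operator. A regrouping \eqref{Psi} of that formula supplies the constant factor. None of the cited results is assumed. Statements are collected in Section~\ref{results} and proved in the Appendix.

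\subsection{Notations}

We write $\NN=\{0,1,\dots\}$, $\NN_+=\NN\setminus\{0\}$ and $[m]=\{0,\dots,m-1\}$. Vectors are set in bold. For $\bk\in\NN^d$ we put $|\bk|=\sum_jk_j$ and $\bx^{\bk}=\prod_jx_j^{k_j}$, and $D^{\bk}=\partial_1^{k_1}\cdots\partial_d^{k_d}$ denotes the weak derivative. The $s$-th iterate of a map $T$ is $T^{\circ s}$. The symbol $O(\cdot)$ refers to $\eps\to0$, with constants depending on $d$ and $r$ only.

\section{Theoretical results}\label{results}

\subsection{Basic properties of SignReLU neural networks}

We describe networks by formulas, and the first lemma converts a formula into the layered form \eqref{net}.

A \emph{circuit} is a finite list of gates, the last of which is the output. A gate is an affine function of one or more arguments, a product of two arguments, or $\rho$ of one argument. Its arguments are inputs $x_j$ or earlier gates, and each use of an argument is a \emph{wire}. Inputs have \emph{level} $0$, and the level of a gate is one more than the largest level of its arguments. The \emph{height} of the circuit is the largest level. Its \emph{cost} is the sum, over all wires, of the level of the gate that the wire enters.

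\begin{lem}\label{circuit}
There is an absolute constant $C_0$ such that every circuit of height $L$ and cost $N$ agrees on $[-1,1]^d$ with a SignReLU network $\Phi$ satisfying $\cL_\Phi\le3L$ and $\cW_\Phi,\cN_\Phi\le C_0N$.
\end{lem}

The second lemma lets one weight stand for many coefficients. It is needed only for the constant factor.

\begin{lem}\label{code}
Let $T(y)=2y^2-1$ and $s,J\in\NN_+$. For any $z_1,\dots,z_J\in[-1,1]$ there is $y\in[-1,1]$ such that
\[
|T^{\circ sl}(y)-z_l|\le 2\pi\,2^{-s},\qquad l=1,\dots,J.
\]
\end{lem}

\subsection{Approximation of weighted Sobolev functions}

The spaces are those of \cite{LFZ}. Let $w(\bx)=2^d\prod_{j=1}^d(1-x_j^2)^{-1/2}$. For $1\le p<\infty$, the norm of $W^r_p([-1,1]^d,w)$ is
\[
\|f\|_{W^r_p}=\sum_{|\bk|\le r}\|D^{\bk}f\|_{p,w},
\qquad\text{where}\quad
\|g\|_{p,w}^p=\int_{[-1,1]^d}|g(\bx)|^pw(\bx)\,d\bx .
\]
The space $W^r_\infty([0,1]^d)$ consists of the continuous functions with finite norm $\max_{|\bk|\le r}\|D^{\bk}f\|_\infty$.

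\begin{thm}\label{main}
Let $d,r\in\NN_+$, $1\le p<\infty$ and $\eps>0$.
\begin{enumerate}
\item[\rm(i)] For every $f$ in the unit ball of $W^r_p([-1,1]^d,w)$, some SignReLU network $\Phi$ satisfies $\|f-\Phi\|_{p,w}\le\eps$ and
\begin{equation}\label{rates}
\cL_\Phi=O(1),\qquad \cW_\Phi,\ \cN_\Phi=O(\eps^{-d/r}).
\end{equation}
Moreover, there are $C_r,\eps_r>0$, depending on $r$ alone, such that for $\eps\le\eps_r$ one may require instead
\begin{equation}\label{constant}
\cL_\Phi=O(\ln\eps^{-1}),\qquad \cW_\Phi,\ \cN_\Phi\le C_r\,\eps^{-d/r}.
\end{equation}
\item[\rm(ii)] For every $f$ in the unit ball of $W^r_\infty([0,1]^d)$, some SignReLU network $\Phi$ satisfies $\|f-\Phi\|_\infty\le\eps$ and \eqref{rates}.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{main} contains \cite[Theorem 2]{LFZ}. Part (i) there has depth $O(\eps^{-1/r})$, width and size $O(\eps^{-d/r})$, and constant factor $CC_rd$ for the size, so \eqref{constant} improves both the depth and the factor. We read the factor in an $O$-bound in the usual way, as a statement about all small $\eps$. Since $\eps_r$ is independent of $d$, $p$ and $f$, no dependence on the dimension is moved into the threshold. We do not assert \eqref{constant} for $\eps_r<\eps<1$. In that range one has \eqref{rates}, or alternatively size at most $C_r\eps_r^{-d/r}$.
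\end{rem}

\section{Conclusion and further remarks}

The Sobolev approximation theorem for SignReLU networks reduces to a one-variable inequality and an explicit circuit. The proof uses only that the normalized weight is a product of copies of one probability density bounded away from zero. It therefore covers other such weights, Lebesgue measure among them, after a change of constants. As in \cite{LFZ}, the theorem bounds the number of weights and leaves their magnitude and precision free. It would be interesting to know whether \eqref{constant} can be achieved at bounded depth, or with weights that depend continuously on $f$.

\appendix

\section{Basic properties of SignReLU nets}

\begin{proof}[{\bf Proof of Lemma~\ref{circuit}}]
By continuity, all inputs and gates are bounded in modulus on $[-1,1]^d$ by some $R$. A neuron can copy such a value to the next layer, because $u=\rho(u+R)-R$ for $u\ge-R$.

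For $u\ge1$ we have $\iota(u):=1+\rho(1-u)=1/u$. Hence
\[
u^2=A\,\iota\bigl(A\,\iota(u)-A\,\iota(u+1)\bigr)-\rho(\rho(u))
\qquad\text{if } u\ge1\text{ and }u^2+u\le A.
\]
Take $A$ large and $c=2R+1$. The identity
\[
2uv=(u+v+c)^2-(u+c)^2-(v+c)^2+c^2
\]
then computes the product on $[-R,R]^2$ with two hidden layers and an absolutely bounded number of neurons and weights.

Thus every gate can be given three hidden layers, the last being one neuron that holds the value of the gate plus $R$. This takes a bounded number of neurons and weights per incoming wire. Put the gates of level $\ell$ in the layers $3\ell-2$, $3\ell-1$, $3\ell$, and bring each argument to them by a chain of at most $3\ell$ copying neurons. Summing over the wires gives the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{code}}]
Choose $e_l\in[2^s]$ with $\arccos z_l\in2\pi2^{-s}[e_l,e_l+1]$, and set
\[
\theta=2\pi\sum_{l=1}^Je_l\,2^{-s(l+1)},\qquad y=\cos\theta .
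\]
Then $T^{\circ sl}(y)=\cos(2^{sl}\theta)$. Modulo $2\pi$, the angle $2^{sl}\theta$ lies in the same interval $2\pi2^{-s}[e_l,e_l+1]$. The claim follows because the cosine is $1$-Lipschitz.
\end{proof}

\section{Proof of Theorem~\ref{main}}

Let $d\nu=\pi^{-1}(1-x^2)^{-1/2}dx$ on $[-1,1]$, and let $\mu=\nu^{\otimes d}$. These are probability measures. For $1\le p\le\infty$ we write $\|\cdot\|$ for the norm of $L_p(\mu)$, and we consider functions with
\begin{equation}\label{ball}
\sum_{|\bk|\le r}\|D^{\bk}f\|\le1 .
\end{equation}
For $m\ge2$, the points $\tau_i=-\cos(i\pi/m)$ cut $[-1,1]$ into intervals $I_i=(\tau_i,\tau_{i+1})$, $i\in[m]$, with $\nu(I_i)=1/m$. The \emph{cells} are the boxes $Q_{\bi}=I_{i_1}\times\cdots\times I_{i_d}$, $\bi\in[m]^d$.

\begin{lem}\label{local}
Let $f$ satisfy \eqref{ball}. There are polynomials $P_{\bi}(\bx)=\sum_{|\bk|<r}c_{\bi,\bk}\bx^{\bk}$ such that the function $S$ equal to $P_{\bi}$ on each $Q_{\bi}$ satisfies
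\[
\|f-S\|\le(\pi r/m)^r .
\]
Their coefficients obey $|c_{\bi,\bk}|\le M:=(3d)^rm^d$.
\end{lem}

\begin{proof}
All derivatives are taken inside the cells. Let $E_j$ average a function with respect to $\nu$ in the variable $x_j$, over the interval $I_i$ that contains $x_j$. By Jensen's inequality, $E_j$ is a contraction on $L_p(\mu)$. The product $E=E_1\cdots E_d$ takes $\mu$-means over cells.

Suppose that $g$ and its first derivatives lie in $L_p(\mu)$. Within a cell, $g$ is absolutely continuous on almost every line parallel to an axis. Since $dx_j\le\pi\,d\nu(x_j)$, we have almost everywhere
\[
|g-E_jg|\le\int_{I_i}|\partial_jg|\,dx_j\le\frac\pi m\,E_j|\partial_jg| .
\]
The telescoping sum $g-Eg=\sum_jE_1\cdots E_{j-1}(g-E_jg)$ now gives
\begin{equation}\label{poincare}
\|g-Eg\|\le\frac\pi m\sum_{j=1}^d\|\partial_jg\| .
\end{equation}

Choose $P_{\bi}$ so that $D^{\bk}P_{\bi}$ and $D^{\bk}f$ have the same $\mu$-mean on $Q_{\bi}$ for all $|\bk|<r$. This is a triangular system with diagonal entries $k_1!\cdots k_d!$, solved from the top degree downwards. Then $ED^{\bk}(f-S)=0$ for $|\bk|<r$, and $D^{\bk}S=0$ for $|\bk|=r$. Applying \eqref{poincare} $r$ times yields
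\[
\|f-S\|\le\Bigl(\frac\pi m\Bigr)^r\sum_{j_1,\dots,j_r=1}^d\|\partial_{j_1}\cdots\partial_{j_r}f\|
\le\Bigl(\frac\pi m\Bigr)^r r!\le\Bigl(\frac{\pi r}m\Bigr)^r .
\]

For the coefficients, let $A_\ell=\max_{|\bk|=\ell}\max_{[-1,1]^d}|D^{\bk}P_{\bi}|$. Since $\mu(Q_{\bi})=m^{-d}$, each prescribed mean has modulus at most $m^d$, and $D^{\bk}P_{\bi}$ takes that value at some point of $Q_{\bi}$. Hence $A_\ell\le m^d+2dA_{\ell+1}$ for $\ell<r$, while $A_r=0$. So all $A_\ell\le M$, and $|c_{\bi,\bk}|\le|D^{\bk}P_{\bi}(\bm0)|\le M$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{main}}]
For $\eps\ge1$ take $\Phi=0$. Let $\eps<1$, and put $t=\eps^{-1/r}$.

It suffices to approximate, in the norm $\|\cdot\|$, a function that satisfies \eqref{ball} and is continuous if $p=\infty$. Indeed, $\|\cdot\|_{p,w}=(2\pi)^{d/p}\|\cdot\|$, so for (i) we apply this to $(2\pi)^{d/p}f$ and rescale the output layer. For (ii) we apply it with $p=\infty$ and tolerance $\gamma\eps$ to $\gamma f((\bx+\bm1)/2)$, where $\gamma=\binom{d+r}{d}^{-1}$. Undoing this substitution changes only the first and last affine maps, and adds at most $\cW_\Phi$ biases.

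Below we always take $m\ge7rt$, so that Lemma~\ref{local} gives
\begin{equation}\label{half}
\|f-S\|\le\eps/2 .
\end{equation}

{\bf Step 1: A partition of unity.}
The derivative $\rho'$ is nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The same is therefore true of $h(u)=\rho(u)-\rho(u-1)$. For $\lambda>0$ set $H_0=1$, $H_m=0$ and $H_i(x)=h(\lambda(x-\tau_i))$ for $0<i<m$, and define
\[
\phi_i=H_i-H_{i+1},\qquad \phi_{\bi}(\bx)=\prod_{j=1}^d\phi_{i_j}(x_j).
\]
The $\phi_i$ are nonnegative and sum to $1$. At points of $[-1,1]$ whose distance from $I_i$ is at least $\delta>0$, we have $\phi_i\le\max\{h(-\lambda\delta),1-h(\lambda\delta)\}$. Consequently the $\phi_{\bi}$ are nonnegative and sum to $1$. As $\lambda\to\infty$, each $\phi_{\bi}$ tends to $0$ uniformly on the part of the cube outside any neighbourhood of $\overline{Q_{\bi}}$, and hence to $1$ pointwise on $Q_{\bi}$.

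{\bf Step 2: The rates in (i) and (ii).}
Take $m=\lceil7rt\rceil$ and
\begin{equation}\label{Phi}
\Phi_\lambda=\sum_{\bi\in[m]^d}\phi_{\bi}\,P_{\bi}.
\end{equation}
For every $\lambda$ this is a circuit of height $O(1)$ with $O(m^d)$ wires. By Lemma~\ref{circuit}, it is a network satisfying \eqref{rates}.

If $p<\infty$, then $\Phi_\lambda\to S$ boundedly and almost everywhere as $\lambda\to\infty$, and hence in $L_p(\mu)$. If $p=\infty$, then \eqref{half} and continuity give $|f-P_{\bi}|\le3\eps/4$ on a neighbourhood of $\overline{Q_{\bi}}$ in the cube. By Step 1, we then have uniformly
\[
|f-\Phi_\lambda|\le\sum_{\bi}\phi_{\bi}\,|f-P_{\bi}|\le 3\eps/4+o(1)\qquad(\lambda\to\infty).
\]
In both cases $\|f-\Phi_\lambda\|\le\eps$ for large $\lambda$. This proves the theorem except for \eqref{constant}.

{\bf Step 3: The constant factor.}
Let $p<\infty$ and $t\ge15r$. Put
\[
n=\lfloor t/(15r)\rfloor,\qquad K=210r^2,\qquad m=Kn,
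\]
so that $7rt\le m\le14rt$. Each cell index is uniquely $K\ba+\bb$ with $\ba\in[n]^d$ and $\bb\in[K]^d$. For each monomial, we shall store in one weight the coefficients of all cells with the same $\ba$.

List $[K]^d$ as $\bb_1,\dots,\bb_J$, where $J=K^d$. Let $q\le r^d$ be the number of $\bk$ with $|\bk|<r$, and let $s=\lceil\log_2(8\pi qM/\eps)\rceil$. Lemma~\ref{code} provides numbers $y_{\ba,\bk}\in[-1,1]$ with
\begin{equation}\label{stored}
\bigl|M\,T^{\circ sl}(y_{\ba,\bk})-c_{K\ba+\bb_l,\bk}\bigr|\le\frac{\eps}{4q},\qquad l=1,\dots,J.
\end{equation}
Define
\[
U_{\ba}=\prod_{j=1}^d\sum_{b\in[K]}\phi_{Ka_j+b}(x_j),\qquad
V_{\bb}=\prod_{j=1}^d\sum_{a\in[n]}\phi_{Ka+b_j}(x_j),\qquad
Y_{\bk}=\sum_{\ba\in[n]^d}y_{\ba,\bk}\,U_{\ba},
\]
and replace \eqref{Phi} by
\begin{equation}\label{Psi}
\Psi_\lambda=M\sum_{|\bk|<r}\bx^{\bk}\sum_{l=1}^JV_{\bb_l}\,T^{\circ sl}(Y_{\bk}).
\end{equation}
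Both $\{U_{\ba}\}$ and $\{V_{\bb}\}$ are nonnegative partitions of unity, so $|Y_{\bk}|\le1$ and $|\Psi_\lambda|\le qM$. On the cell $Q_{K\ba+\bb_l}$ we have $U_{\ba}\to1$ and $V_{\bb_l}\to1$ as $\lambda\to\infty$. There $\Psi_\lambda$ tends to $M\sum_{\bk}\bx^{\bk}T^{\circ sl}(y_{\ba,\bk})$, which is within $\eps/4$ of $S$ by \eqref{stored}. Dominated convergence and \eqref{half} give $\|f-\Psi_\lambda\|\le\eps$ for large $\lambda$.

It remains to count. Each one-variable sum and each iterate of $T$ is computed once, and products are formed one factor at a time.
\begin{center}
\begin{tabular}{lll}
\toprule
Part of the circuit & Wires, at most & Level, at most\\
\midrule
the $\phi_i(x_j)$ and their one-variable sums & $10dm$ & $4$\\
the $U_{\ba}$ and $Y_{\bk}$ & $(2d+q)n^d$ & $d+4$\\
the $V_{\bb}$ and the rest of \eqref{Psi} & $2dJ+q(3sJ+3J+2r)$ & $d+r+2sJ+6$\\
\bottomrule
\end{tabular}
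\end{center}
Since $d+4\le5^d$ and $2d+q\le(3r)^d$, the second row costs at most $(15rn)^d\le t^d$.

The definitions of $s$ and $M$ give $s\le c_r\,d\ln t$, where $c_r$ depends on $r$ alone. Thus the height is $O(\ln t)$, and $s^2\le c_r^2d^2t$. Also $m\le14rt$, and each of $d,q,J$ is at most $K^d$. The first and third rows together therefore cost at most $B^dt$, for some $B\ge15r$ depending on $r$ alone. For $t\ge B$, the total cost is at most
\[
t^d+B^dt\le(1+B)\,t^d=(1+B)\,\eps^{-d/r}.
\]
Lemma~\ref{circuit} now gives \eqref{constant}, with $\eps_r=B^{-r}$ and $C_r=C_0(1+B)$.
\end{proof}

\end{document}
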